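\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{The Critical Privacy Level of Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Hierarchical Federated Learning (HFL) on a tree with fan-in $n$, where every node is $\epsilon$-differentially private in each message it receives, and ask whether the algorithm can still overfit when the tree is deep. We find a phase transition and locate it exactly for $n=3$ and for all sufficiently large odd $n$. On the ternary tree, the worst-case generalization error vanishes with the depth if and only if $\epsilon\le\ln 3$. Up to the critical level, every algorithm forgets its entire dataset, whatever messages it uses. Above it, a one-bit noisy majority overfits at every depth. For fan-in of either parity, the critical level is $2/n+\sqrt{8/\pi}\,n^{-3/2}+O(n^{-2})$. The converse rests on an explicit distance between distributions that no critical aggregation step can expand.
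\end{abstract}

\section{Introduction}

In Hierarchical Federated Learning, data are held at the leaves of a tree and hypotheses are aggregated on the way to the root. Filatrella, Thobaben and Skoglund \cite{fts} model the data as sampled along the same tree. When the aggregations at layer $l$ are $\epsilon_l$-differentially private \cite{dmns} and the loss lies in $[0,1]$, they bound the generalization error by
\begin{equation}\label{eq:fts}
2\sum_{l=1}^L\sqrt{\min\{\epsilon_l,\epsilon_l(e^{\epsilon_l}-1)\}} .
\end{equation}

This bound grows with the depth $L$. Depth, however, has two opposing effects. Each layer adds noise, and each layer also pools $n$ messages, which hierarchical sampling allows to carry the same signal. We ask which effect wins: \emph{for which $\epsilon$ can an arbitrarily deep tree of $\epsilon$-private nodes overfit?}

The best bound we know follows from the total variation contraction coefficient $\tanh(\epsilon/2)$ of a private channel \cite{kov}. Changing one child at a time shows that the error is at most $(n\tanh(\epsilon/2))^L$. It therefore vanishes when
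\begin{equation}\label{eq:dob}
\epsilon<\ln\frac{n+1}{n-1}=\frac2n+O(n^{-3}),
\end{equation}
which reads $\epsilon<\ln2$ for $n=3$. We show that this is not the true threshold. Our contributions are:
\begin{itemize}
\item The exact critical level for $n=3$, where it is $\ln3$, and for all sufficiently large odd $n$. Messages and aggregation rules are unrestricted, and the critical case is decided.
\item The first two terms of the critical level for general $n$.
\item A sharp data processing inequality for private mechanisms with independent inputs.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} states the results and the lemma on which they rest, and Section~\ref{sec:ternary} proves that lemma for the ternary tree. The other proofs are in the appendices.

\section{Related work}\label{sec:related}

\subsection{Privacy and generalization}

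That privacy controls generalization is well known \cite{dfh}. For two-level federated learning it was developed in \cite{wlm}, and for any depth in \cite{fts}. Training algorithms that add noise at intermediate tiers are analyzed in \cite{chandra,chen}. Contraction coefficients have been used to show that privacy improves along a chain of noisy steps \cite{balle,asoodeh}. A chain has no pooling, so the competition studied here does not arise there.

\subsection{Noisy computation and private testing}

The closest results concern formulas of noisy gates, where von Neumann \cite{vn} used recursive majority to restore a signal. Hajek and Weller \cite{hw} found the exact noise threshold for fan-in three, and Evans and Schulman \cite{es} for odd fan-in. Unger \cite{unger} treated fan-in two by means of a weighted distance. These converses assume binary wires and a prescribed noise, and larger alphabets can change the threshold \cite{thc}. A related transition for a fixed majority rule appears in \cite{lkp}. In our problem the designer chooses both the alphabet and the noise.

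For one node with binary inputs, geometric noise is optimal in a strong sense \cite{grs,as}. For general inputs, the sample complexity of private testing is known up to constant factors \cite{ckmsu}. A constant lost at each layer moves the threshold, so we need an exact inequality.

We borrow the comparison with a log-concave location family from \cite{drs,ad}, and the description of such a family by a concave profile from \cite{bobkov}. One step is a form of the cut criterion of \cite{kn}. The use of jump martingales is in the spirit of \cite{eg}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $u_+=\max(u,0)$, $a=e^{-\epsilon}$ and $\tau=(1-a)/(1+a)$. The sum of $k$ independent fair signs is $X_k$, and $b_k(d)=\Pr(X_k=d)$. In every pair $(k,d)$, the integer $d$ has the parity of $k$.

\subsection{Hierarchical Federated Learning setup}

We use the model of \cite{fts} on the complete $n$-ary tree of depth $L$. The first-layer nodes are drawn independently from a meta-distribution $D$. Each node above the last layer is itself a distribution, from which its children are drawn independently. The leaves $\mu_L^{i_{1:L}}$ are the data points.

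Each leaf sends its data point to its parent. Each internal node $v$ applies a kernel $K_v$ to the messages of its children, using fresh randomness, and passes the result upward. The output of the root is the hypothesis $W$. Messages lie in arbitrary standard Borel spaces. As in \cite[Sec.~IV-B]{fts}, privacy is imposed at every aggregation, and we treat one child's message as one record.

\begin{assumption}[Layerwise privacy]\label{ass}
For every internal node $v$ and event $A$, $K_v(A|y)\le e^\epsilon K_v(A|y')$ whenever $y$ and $y'$ differ in one coordinate.
\end{assumption}

A \emph{private test} is a measurable function $f$ of $n$ arguments, with values in $[0,1]$, such that $f$ and $1-f$ both satisfy this inequality.

\subsection{Generalization error}

For a loss $\ell$ and an independent test point $\mu_L^{\rm test}$ drawn through the whole hierarchy, let
\[
\gen=\E\Big[\ell(W,\mu_L^{\rm test})-n^{-L}\sum_{i_{1:L}}\ell(W,\mu_L^{i_{1:L}})\Big].
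\]
Let $\gen_L(n,\epsilon)$ be the supremum of $|\gen|$ over all $D$, all losses in $[0,1]$ and all algorithms satisfying Assumption~\ref{ass}. Let $\Delta_L(n,\epsilon)$ be the supremum of $\|P_{W|\mu}-P_{W|\mu'}\|_{TV}$ over these algorithms and all datasets $\mu,\mu'$, which may differ at every leaf. Replacing $P_{W|\mu}$ by $P_W$ turns the expected empirical risk into the expected population risk, so $\gen_L\le\Delta_L$.

\subsection{Private majority}

Let $\Pr(G=j)=\tau a^{|j|}$ for $j\in\mathbb Z$. For odd $n\ge3$, \emph{private majority} maps signs with sum $X$ to $\sgn(X+2G)$. It is $\epsilon$-private. Put $Y_k=X_k+2G$ and
\[
Z_k(d)=\E\,a^{|X_k-d|/2},\qquad m_k(d)=\E[X_k\mid Y_k=d].
\]
Then $\Pr(Y_k=d)=\tau Z_k(d)$, and conditioning on one sign gives
\begin{equation}\label{eq:step}
Z_{k-1}(d\mp1)=\big(1\pm m_k(d)/k\big)Z_k(d).
\end{equation}
Private majority multiplies a small common bias of its inputs by
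\begin{align}
\lambda_n(\epsilon)&=n\tau Z_{n-1}(0)\label{eq:lambda}\\
&=\frac n\pi\int_{-\pi/2}^{\pi/2}\frac{\cos^{n-1}u\;du}{1+\sin^2u/\sinh^2(\epsilon/2)},\nonumber
\end{align}
where the second line is Fourier inversion. Thus $\lambda_n$ increases strictly from $0$ to $nb_{n-1}(0)>1$. We define $\epsilon_n$ by $\lambda_n(\epsilon_n)=1$. Since $\lambda_3=\frac32(1-e^{-\epsilon})$, we have $\epsilon_3=\ln3$.

\section{Main results}\label{sec:main}

Call $n$ \emph{admissible} if $n=3$, or if $n$ is odd and at least a sufficiently large absolute constant $n_0$.

\subsection{The critical privacy level}

\begin{theorem}\label{thm:main}
Let $n$ be admissible.
\begin{enumerate}
\item[(a)] If $\epsilon<\epsilon_n$, then $\gen_L\le\Delta_L\le n\epsilon(1-\kappa)^{L-1}$, where $\kappa=e^{-n\epsilon}(e^{\epsilon_n}-e^\epsilon)/(e^{\epsilon_n}-1)$.
\item[(b)] If $\epsilon=\epsilon_n$, then $\gen_L\le\Delta_L\to0$ as $L\to\infty$.
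\item[(c)] If $\epsilon>\epsilon_n$, then $\inf_L\gen_L>0$.
\end{enumerate}
Part (c) holds for every odd $n\ge3$, using private majority.
\end{theorem}

\begin{corollary}\label{cor}
As $n\to\infty$ through all integers,
\[
\sup\{\epsilon:\gen_L(n,\epsilon)\to0\}=\frac2n+\frac{\sqrt{8/\pi}}{n^{3/2}}+O(n^{-2}).
\]
\end{corollary}

For $\epsilon<\epsilon_n$ the true error thus decays exponentially, while \eqref{eq:fts} grows linearly. The bound on $\Delta_L$ shows the price: the output is then close in law to one that ignores the data. A deep private hierarchy can retain information about its data exactly when it can overfit.

\subsection{A distance that private aggregation cannot expand}

From now on $\epsilon=\epsilon_n$ unless stated otherwise. Set
\[
s=m_{n-2}(1),\quad \gamma=1-\frac{Z_{n-1}(2)}{Z_{n-1}(0)},\quad t_1=1-\frac{2-\gamma}{n}.
\]
Let $(s',c^*)=(1,\frac32)$ if $n=3$, and $(s',c^*)=(\frac54s,2s)$ otherwise. We will see that $s=\frac12$ for $n=3$ and $s\sim\sqrt{2/(\pi n)}$ for large $n$. Hence
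\[
I(t)=\begin{cases}t^s,&t_1\le t\le1,\\ t_1^s\,(t/t_1)^{s'},&0\le t\le t_1\end{cases}
\]
is increasing and concave. Define
\begin{gather*}
\varphi(p)=I\big(2\min(p,1-p)\big),\qquad \Gamma(p)=\int_{1/2}^p\frac{du}{\varphi(u)},\\
\mathsf d(P,Q)=\sup_A|\Gamma(P(A))-\Gamma(Q(A))|,
\end{gather*}
where events with $P(A)=Q(A)$ contribute zero.

\begin{theorem}\label{thm:dpi}
If $n$ is admissible and $K$ is $\epsilon_n$-private, then
\[
\mathsf d\Big(K\circ\bigotimes_{i=1}^nP_i,\;K\circ\bigotimes_{i=1}^nQ_i\Big)\le\max_i\mathsf d(P_i,Q_i).
\]
\end{theorem}

We obtain this by integrating an infinitesimal inequality. Let $w=I'$, which is nonincreasing with integral one. For $x$ uniform on $[-1,1]^n$, define the \emph{scores} $S(x_i)=\sgn(x_i)w(|x_i|)$ and their sum $\Sigma=\sum_iS(x_i)$. Let
\[
B(p)=\sup\{2\E[f\Sigma]:f\text{ a private test},\ \E f=p\}.
\]

\begin{proposition}\label{prop}
For admissible $n$, $B\le\varphi$. The inequality is strict when $t=2\min(p,1-p)$ lies in $(t_1,1)$. If $n>3$, it is also strict for $t\in(0,t_1)$.
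\end{proposition}

\subsection{The decomposition behind the inequality}

Let $X=\sum_i\sgn x_i$. For odd $d$, let $\nu_d$ be the measure with density $g_d=\tau a^{|X-d|/2}$ relative to the uniform law. A bounded measurable function is \emph{monotone} if it is nondecreasing in each $x_i$. A law is \emph{aligned} if $\Cov(\Sigma,h)\ge0$ under it for every monotone $h$. This is a real condition, because $S$ is not monotone.

The \emph{state} $(k,d,\alpha,\beta)$ is a law in which $n-k$ coordinates are fixed and the $k$ \emph{hidden} ones have density on $[-\beta,\alpha]^k$ proportional to $a^{|X_{\rm hid}-d|/2}$. Here $X_{\rm hid}$ is the sum of the hidden signs. With $\alpha=\max_ix_i$ and $\beta=-\min_ix_i$, we split $\nu_1$ into \emph{cells} of three types.
\begin{enumerate}
\item If $\alpha>t_1$ and $\beta<\alpha$, condition also on the index and value of the maximum. The state is $(n-1,0,\alpha,\alpha)$.
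\item If $t_1<\alpha<\beta$, condition on the indices and values of the maximum and minimum. The state is $(n-2,1,\alpha,\beta)$.
\item The event $\alpha\le t_1$ is a single cell, with state $(n,1,t_1,1)$.
\end{enumerate}
Let $V$ be the mean of $\Sigma$ on the cell. By symmetry, $V=w(\alpha)$ on cells of type 1. For $t\in(0,1]$, let $M(t)=1-2\nu_1(\alpha>t)$. Since $\lambda_n=1$,
\begin{equation}\label{eq:M}
M'(t)=\E\big[t^{(n-1+X_{n-1})/2}\mid Y_{n-1}=0\big].
\end{equation}
For $t<1$ we therefore have $0<M'(t)<1$ and $M(t)>t$.

\begin{lemma}\label{lem:cells}
For admissible $n$:
\begin{enumerate}
\item[(i)] $1-I(t_1)\le\gamma$;
\item[(ii)] every cell is aligned;
\item[(iii)] $w(M(\alpha))<V\le w(\alpha)$ when $t_1<\alpha<1$;
\item[(iv)] $\int(\Sigma-c^*)h\,d\nu_3\ge0$ for all monotone $h\ge0$.
\end{enumerate}
\end{lemma}

Part (iii) is immediate for type 1, so only type 2 needs checking.

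\section{The ternary tree}\label{sec:ternary}

We prove Lemma~\ref{lem:cells} for $n=3$. Here $a=\gamma=\frac13$, $\tau=s=\frac12$ and $t_1=\frac49$, so (i) is an equality. Also $w(t)=1/(2\sqrt t)$ for $t>\frac49$, and $w(t)=\frac32$ for $t<\frac49$.

We use a \emph{sign rule}: a centered function of $x_i$ that is nonnegative for $x_i>0$ and nonpositive for $x_i<0$ has nonnegative covariance with every nondecreasing function of $x_i$. Under the normalized $\nu_3$ the coordinates are independent, and each score has mean $\frac12$. The sign rule applies to $S(x_i)-\frac12$ and gives (iv).

\emph{Type 1.} Let $t$ be the larger modulus of the two hidden coordinates. If $t>\frac49$, condition on the coordinate attaining it, and call its sign $\sigma$. The remaining score has mean $-\sigma I(t)/(2t)=-\sigma w(t)$ and modulus at least $w(t)$. So $\Sigma$ has conditional mean $w(\alpha)$, and the sign rule applies.

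On the event $t<\frac49$ we have $\Sigma=w(\alpha)+\frac32X_{\rm hid}$. The mean is again $w(\alpha)$, and $\E[h|X_{\rm hid}]$ is nondecreasing for monotone $h$. The cell is thus a mixture of aligned laws with a common mean, and so it is aligned.

\emph{Type 2.} Put $z=\sqrt\alpha$ and $y=\sqrt\beta$, so $\frac23<z<y\le1$. The hidden score has mean $H=(3z-y)/(3z^2+y^2)$, and
\[
w(\alpha)-V=w(\beta)-H=\frac{3(y-z)^2}{2y(3z^2+y^2)}\ge0 .
\]
Hence $0\le H\le w(\alpha)$, and the sign rule gives (ii). Since $3z^2+y^2\ge2\sqrt3yz$, the last fraction is at most $\frac{\sqrt3}2(1-z)^2w(\alpha)$. With $\eta=\frac74(1-z)^2$, we get $V>0$ and $V^2>(1-\eta)w(\alpha)^2$. By \eqref{eq:M}, $M'(t)=(1+6t+t^2)/8$, so
\[
M(\alpha)-\alpha\ge\tfrac7{16}(1-z^2)^2\ge z\eta .
\]
Therefore $V^2/w(M(\alpha))^2>(1-\eta)(1+\eta/z)\ge1$, because $\eta\le1-z$. This proves (iii).

\emph{Type 3.} The mass of a box $[-\beta,\alpha]^3$ is proportional to
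\[
Q=\tfrac13\alpha^3+3\alpha^2\beta+\alpha\beta^2+\tfrac19\beta^3,
\]
and the mean of $\Sigma$ on it is $(I(\alpha)\partial_\alpha Q-I(\beta)\partial_\beta Q)/Q$. Take $\alpha=\frac49$ and $\beta=\frac49v^2$ with $0\le v\le\frac32$. As $I(\beta)\le\sqrt\beta$, the mean is at least $\frac92p_1(v)/p_2(v)$, where
\begin{align*}
p_1&=3-9v+18v^2-6v^3+3v^4-v^5,\\
p_2&=3+27v^2+9v^4+v^6 .
\end{align*}
Equality holds at $v=\frac32$, which gives $V=333/515$. Moreover,
\begin{multline*}
515p_1-74p_2=(3-2v)\big(441-1251v+1590v^2\\
+30v^3+313v^4+37v^5\big)\ge0,
\end{multline*}
since $1251^2<4\cdot441\cdot1590$. So $\Sigma-V$ has nonnegative integral on each of these boxes.

To prove (ii), we may average $h$ over permutations and over the values of the positive coordinates, whose scores all equal $\frac32$. Passing to level sets, we may assume that $h$ is the indicator of a nonempty symmetric increasing set $A$ that does not depend on those values.

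The set $\mathcal J=\{x_1:(x_1,\frac49,\frac49)\in A\}$ is an interval containing $(0,\frac49]$, and $A\subseteq\mathcal J^3$. Each point of $\mathcal J^3\setminus A$ has at least two negative coordinates, so $\Sigma\le\frac12<V$ there. Hence
\[
\int_A(\Sigma-V)\,d\nu_1\ge\int_{\mathcal J^3}(\Sigma-V)\,d\nu_1\ge0 .
\]
This completes the proof for $n=3$.\hfill$\square$

\section{Discussion}

For ternary trees and for large odd fan-in, we have found the privacy level at which a deep hierarchy stops depending on its data. At these fan-ins, richer messages and node-dependent rules do not improve on the threshold of a single noisy vote.

We conjecture that Theorem~\ref{thm:main} holds for every odd $n\ge3$. We have not proved this for $5\le n<n_0$, and we have not computed $n_0$. For even $n$ we obtain only Corollary~\ref{cor}. The rate of decay at $\epsilon=\epsilon_n$ and the case of approximate privacy also remain open.

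\onecolumn
\appendices

\section{Extra preliminaries}

\emph{Blackwell's theorem} \cite{blackwell,drs}. Let $(P,Q)$ and $(P',Q')$ be pairs of laws on standard Borel spaces. Suppose that at every level, the best power for testing $P$ against $Q$ is at most that for testing $P'$ against $Q'$. Then a single kernel maps $P'$ to $P$ and $Q'$ to $Q$.

\emph{Rearrangement.} The nondecreasing rearrangement of a bounded function on $(0,1)$ has the same distribution as the function. The operation preserves pointwise order and commutes with increasing affine maps. By the Hardy--Littlewood inequality, it does not decrease the integral against an integrable nondecreasing function.

\emph{Jump formula.} Take two martingales with paths of finite variation and deterministic initial values, one bounded and the other bounded in $L^p$ for some $p>1$. The covariance of their terminal values is the expected sum of the products of their jumps.

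\section{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{Step 1: combining the cells.} Let $\Psi(c)=\int(c-V)_+\,d\nu_1$. We claim that for monotone $h$ with values in $[0,1]$,
\begin{equation}\label{eq:cut}
\int(c-\Sigma)h\,d\nu_1\le\Psi(c)\le\frac12\int_{t_1}^1(c-w(t))_+\,dt .
\end{equation}
The first inequality follows from Lemma~\ref{lem:cells}(ii). For the second, let $V_3$ be the value of $V$ on the cell of type 3.

If $c\le V_3$, that cell contributes nothing. On the other cells $V>w(M(\alpha))$, and the image of $\nu_1$ under $M(\alpha)$ has density $\frac12$ on $(M(t_1),1)\subset(t_1,1)$. The claim follows.

If $c>V_3$, write $(c-V)_+=(c-V)+(V-c)_+$. By \eqref{eq:step} and $\lambda_n=1$, the mass of $\nu_1$ is $(1-t_1)/2$ and $\int\Sigma\,d\nu_1=\gamma/2$. Lemma~\ref{lem:cells}(i) thus gives $\int(c-V)\,d\nu_1\le\frac12\int_{t_1}^1(c-w)$. On cells of types 1 and 2, $V\le w(\alpha)$ and $\alpha$ has density $M'/2<\frac12$. Hence $\int(V-c)_+\,d\nu_1\le\frac12\int_{t_1}^1(w-c)_+$, and adding proves the claim.

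In both cases, the second inequality in \eqref{eq:cut} is strict if $s<c<st_1^{s-1}$. Taking $c=0$ in \eqref{eq:cut} also shows that $\int\Sigma h\,d\nu_1\ge0$ for every monotone $h\ge0$.

\emph{Step 2: comparison with private majority.} Order each coordinate by its score, that is, from $0^-$ to $-1$ and then from $1$ to $0^+$. Rearrange the private test $f$ to be nondecreasing in this order, one coordinate at a time. This preserves $\E f$ and does not decrease $\E[f\Sigma]$. Privacy and monotonicity in the other coordinates survive, because rearrangement preserves order and commutes with increasing affine maps. Privacy in the rearranged coordinate survives because its values stay within the closure of their former range. So we may assume that $f$ is nonincreasing in each $x_i$ on $(-1,0)$ and on $(0,1)$.

Let $f_d(x)=\Pr(X+2G\ge d\mid x)$ and $h_d=(f_d-f)/g_d$. Summing geometric series gives
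\[
h_d=\frac1{1-a}-\frac f{g_d}\quad(X\le d),\qquad\qquad h_d=\frac{1-f}{g_d}-\frac a{1-a}\quad(X\ge d).
\]
Change one coordinate from negative to positive. If $X+2\le d$, then $g_d$ is multiplied by $1/a$ and $f$ by at most $1/a$. If $X\ge d$, then $g_d$ is multiplied by $a$ and $1-f$ by at least $a$. Hence $h_d$ is monotone. Since $f_1-f_3=g_1$,
\[
f=f_1+(f-f_1)_+-g_1\min\{(h_1)_+,1\}-g_3\,(h_3)_+ .
\]
Multiply by $\Sigma-c$, where $0\le c\le c^*$, and take expectations. The four terms contribute as follows.
\begin{itemize}
\item The first gives $(\lambda_n-c)/2=(1-c)/2$.
\item The second gives at most $0$. Indeed, let $\tilde h_1$ be the function $h_1$ built from the test $1-f(-x)$. Reflection gives $\E[(f-f_1)_+\Sigma]=-\int\Sigma\,(\tilde h_1)_+\,d\nu_1\le0$.
\item The third gives at most $\Psi(c)$, by \eqref{eq:cut}.
\item The fourth gives at most $0$, by Lemma~\ref{lem:cells}(iv).
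\end{itemize}
By the same reflection, it suffices to treat $p=t/2\le\frac12$. We have shown that
\begin{equation}\label{eq:dual}
B(t/2)\le1-c(1-t)+2\Psi(c)\qquad(0\le c\le c^*).
\end{equation}

\emph{Step 3: choosing $c$.} For $t\in[t_1,1]$, take $c=st^{s-1}\le c^*$. Then \eqref{eq:cut} and \eqref{eq:dual} give $B(t/2)\le1-\int_t^1w=I(t)$, strictly if $t_1<t<1$. For $t<t_1$, the choice $c=c^*$ gives $B(t/2)\le I(t_1)-c^*(t_1-t)$. If $n=3$ the right side equals $I(t)$, and we are done.

Let $n$ be large. For $\frac12\le t<t_1$,
\[
I(t_1)-I(t)\le s'\ln(t_1/t)\le\big(\tfrac52\ln2+o(1)\big)s(t_1-t)<c^*(t_1-t),
\]
so $B(t/2)<I(t)$. For $t<\frac12$, use $\E[fS(x_i)]\le\frac12(e^\epsilon-1)\E f$, which holds because $\E[f|x_i]$ varies by a factor of at most $e^\epsilon$. Since $n\epsilon_n\to2$ by \eqref{eq:asym} below, $B(t/2)\le(1+o(1))t<\sqrt t\le I(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dpi}]
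Let $\Phi$ be the distribution function with quantile function $\Gamma$, and let $\xi_1,\dots,\xi_n$ be independent with this law. Its density $\varphi\circ\Phi$ is symmetric and absolutely continuous. It is log-concave, because its logarithmic derivative is $\varphi'\circ\Phi$. The best power at level $p$ for testing $\xi_i$ against $\xi_i+\delta$ is therefore the concave function $\Phi(\Gamma(p)+\delta)$. If $\mathsf d(P_i,Q_i)\le\delta$, Blackwell's theorem provides a kernel that maps these two laws to $P_i$ and $Q_i$.

Fix an output event $A$. Composing these kernels with $K(A|\cdot)$ gives a private test $f$ on $\R^n$. With $u(\theta)=\E f(\xi_1+\theta,\dots,\xi_n+\theta)$, the two probabilities of $A$ are $u(0)$ and $u(\delta)$. We may assume that $f$ is not constant, and then $0<u<1$. The variable $x_i=2\sgn(\xi_i)\Phi(-|\xi_i|)$ is uniform on $[-1,1]$, and $-\varphi'(\Phi(\xi_i))=2S(x_i)$. Differentiating the density gives $u'(\theta)=2\E[f(\xi+\theta)\Sigma]$. Applying Proposition~\ref{prop} to the translates of $f$ and $1-f$ yields
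\begin{equation}\label{eq:ode}
|u'|\le B(u)\le\varphi(u).
\end{equation}
Hence $|\Gamma(u(\delta))-\Gamma(u(0))|\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix two datasets, and at each node compare the two laws of its message. Given the dataset, the messages of siblings are independent. Since $2p(1-p)\le\varphi(p)\le1$, the distance $\mathsf d$ dominates total variation and is at most half the largest difference in log-odds of an event. In particular, $\mathsf d\le n\epsilon$ at the parents of the leaves.

(a) An $\epsilon$-private test satisfies $f\ge e^{-n\epsilon}\E f$. For neighbouring $x,x'$, it follows that
\[
e^{\epsilon_n}f(x')-f(x)\ge(e^{\epsilon_n}-e^\epsilon)f(x')\ge(e^{\epsilon_n}-1)\kappa\,\E f,
\]
and likewise for $1-f$. So $(f-\kappa\E f)/(1-\kappa)$ is an $\epsilon_n$-private test with mean $\E f$. Thus \eqref{eq:ode} improves to $|u'|\le(1-\kappa)\varphi(u)$, and each further layer contracts $\mathsf d$ by the factor $1-\kappa$.

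(b) Let $\omega(\delta)\le\delta$ be the supremum of $\Gamma(u(\delta))-\Gamma(u(0))$ over nonconstant private tests on $\R^n$. If all children have $\mathsf d\le\delta$, their parent has $\mathsf d\le\omega(\delta)$. Translating the test shows that $\omega(\delta)\le\omega(\delta_0)+\delta-\delta_0$ for $\delta\ge\delta_0$. So the iterates of $\omega$ tend to zero, provided that $\omega(\delta)<\delta$ for every $\delta>0$.

Suppose that $\omega(\delta)=\delta$. Take tests whose endpoints $(p_j,q_j)=(u(0),u(\delta))$ converge to $(p,q)$ and satisfy $\Gamma(q_j)-\Gamma(p_j)\to\delta$. The function $B$ is concave and positive on $(0,1)$, and \eqref{eq:ode} gives $\int_{p_j}^{q_j}1/B\le\delta$. By Fatou's lemma, $\int_p^q(1/B-1/\varphi)=0$. For large $n$, strictness in Proposition~\ref{prop} forces $p=q$. This is impossible, because $s'<1$ makes $\Gamma$ finite and continuous on $[0,1]$.

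For $n=3$, strictness forces $q\le\frac29$ or $p\ge\frac79$, and by symmetry we may assume the former. Since $\varphi(u)=3u$ on $[0,\frac29]$, we get $q_j/p_j\to e^{3\delta}$. On the other hand, $f$ varies by a factor of at most $3$ in each coordinate. By the Neyman--Pearson lemma, shifting one coordinate by $\delta$ multiplies its mean by at most
\[
\max_z\frac{1+2\Phi(z+\delta)}{1+2\Phi(z)}<e^\delta .
\]
The strict inequality holds because $2\varphi(u)\le2\sqrt{2u}<1+2u$ for $u\ne\frac12$. Shifting the three coordinates in turn gives a contradiction.

(c) Let each first-layer node carry an independent fair sign $\sigma_i$, copied to all its descendants. Use private majority at every node, with loss $\ell(W,z)=\mathbf 1\{W\ne z\}$. Let $F(b)$ be the mean output of private majority on independent signs of mean $b$. Then $F$ is increasing, $F(0)=0$, and $F'(0)=n\Pr(Y_{n-1}=0)=\lambda_n(\epsilon)>1$. So $F(b^*)\ge b^*$ for some $b^*>0$, and all iterates of $F$ started at $1$ are at least $b^*$.

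The root therefore receives independent fair signs, the $i$th of which has correlation at least $b^*$ with $\sigma_i$. The population risk is $\frac12$, so $\gen=\frac12\E[W\sigma_1]\ge\lambda_n(\epsilon)b^*/(2n)$ for every $L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $\epsilon=O(1/n)$, we have $Z_{n-1}(0)=1-\frac\epsilon2\E|X_{n-1}|+O(1/n)$, and $\E|X_{n-1}|=\sqrt{2n/\pi}+O(1)$. Substituting in \eqref{eq:lambda} gives
\begin{equation}\label{eq:asym}
\epsilon_n=\frac2n\Big(1+\sqrt{\frac2{\pi n}}+O(n^{-1})\Big),
\end{equation}
which settles odd $n$. Let $n$ be even. A node may ignore a child, so $\Delta_L(n,\epsilon)\le\Delta_L(n+1,\epsilon)$. The example in (c) can also be run on $n-1$ children of every node, which multiplies its error by $(n-1)/n$. The critical level thus lies between $\epsilon_{n+1}$ and $\epsilon_{n-1}$.
\end{proof}

\section{Computations for large fan-in}

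We prove Lemma~\ref{lem:cells} for large odd $n$. The symbols $c_0$ and $C$ denote positive absolute constants that may change from line to line. By \eqref{eq:asym}, $n\tau=1+O(n^{-1/2})$. We write $\bar w(t)=I(t)/t$, which is nonincreasing and at least $1$.

\subsection{Binomial estimates}

Let $r=n-2-k$ and $\Omega=1+|r|+d^2$. Define $R$ and $T$ by
\[
m_k(d)=sd-\frac snR_k(d),\qquad T_k(d)=R_k(d)-R_{k-1}(d-1).
\]
The function $R_k$ is odd, and $R_{n-2}(1)=0$. Hence $T_{n-2}(1)=T_{n-1}(0)=0$ exactly.

\begin{lemma}\label{lem:T}
We have $s\sim\sqrt{2/(\pi n)}$. For large $n$, all $1\le k\le n$ and all $d$,
\[
-C\le T_k(d)\le C\min(\Omega,n),\qquad\text{and}\qquad T_k(d)\ge c_0r\ \text{ if }r\ge0 .
\]
Also $|R_k(d)|\le C(1+|r|+|d|)^3$ for $0\le k\le n$. For fixed $r$ and $d$, as $n\to\infty$,
\[
T_k(d)\to\frac{r+(d-1)^2}2,\qquad R_k(d)\to\frac{rd}2+\frac{d^3-d}6 .
\]
\end{lemma}

\begin{proof}
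Put $\bar m=m_k(d)/k\in[-\tau,\tau]$ and $D_k(d)=m_k(d)-m_{k-1}(d-1)=s-\frac snT_k(d)$. Let $\sigma_1,\dots,\sigma_k$ be the signs, and condition on $Y_k=d$. Computing $\Cov(\sigma_1,X_k)$ in two ways gives
\[
(1+\bar m)(1-D_k(d))=1+(k-1)\E[\sigma_1\sigma_2]-k\bar m^2 .
\]
Given the other $k-2$ signs, $\sigma_1\sigma_2$ has mean $-\tau$ if their sum is $d$, and mean $\tau^2$ otherwise. The first event has probability $b_{k-2}(d)/((1+\tau)Z_k(d))$. Since $(k-1)b_{k-2}(d)=(k-d^2/k)b_k(d)$, we obtain
\begin{equation}\label{eq:exact}
(1+\bar m)D_k(d)=\bar m+k\bar m^2-(k-1)\tau^2+\frac{\tau\,(k-d^2/k)\,b_k(d)}{Z_k(d)} .
\end{equation}

First let $\Omega\le n/3$. Under the fair law,
\[
\bar m=\tau\,\frac{\E\big[\sgn(d-X_{k-1})\,a^{|X_{k-1}-d|/2}\big]}{\E\,a^{|X_{k-1}-d|/2}} .
\]
For $d\ge0$, pairing opposite values of $X_{k-1}$ shows that the numerator is $\Pr(|X_{k-1}|<d)+O(d/n)$. The denominator is $1+O(n^{-1/2})$. So for either sign of $d$,
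\[
\bar m=\frac dn\sqrt{\frac2{\pi n}}\,\big(1+O(n^{-1/2}+\Omega/n)\big),
\]
and in particular $s=\sqrt{2/(\pi n)}\,(1+O(n^{-1/2}))$.

We can pass from $(n-2,1)$ to $(k,d)$ by $O(1+|r|)$ steps of the form \eqref{eq:step} with second argument $0$ or $1$, followed by $O(1+|d|)$ steps with second argument $O(1+|d|)$. Hence $Z_k(d)/Z_{n-2}(1)=1+O(\Omega n^{-3/2})$. By Stirling's formula,
\[
(k-d^2/k)\,b_k(d)=\sqrt{2k/\pi}\,\exp\Big(-\frac{1+2d^2}{4k}+O(\Omega^2/n^2)\Big).
\]
Subtract from \eqref{eq:exact} its instance at $(n-2,1)$, where $D_{n-2}(1)=s$. In units of $s/n$, the term $\bar m$ on the right contributes $d-1$ and the last term contributes $-(r+d^2-1)/2$. Everything else is absorbed in the error of
\begin{equation}\label{eq:T}
T_k(d)=\tfrac12\big(r+(d-1)^2\big)+O\big(\Omega n^{-1/2}+\Omega^2/n\big).
\end{equation}
If $r\ge0$ and $(r,d)\ne(0,1)$, the main term is at least $\Omega/10$. In all cases it is at least $\Omega/10-C$. Together with $T_{n-2}(1)=0$, this proves the claims on $T$ for $\Omega\le\eta n$, where $\eta$ is a small absolute constant.

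Now let $\Omega>\eta n$. The first three terms on the right of \eqref{eq:exact} are $O(1/n)$, and the last vanishes unless $|d|<k$. Jensen's inequality gives $1/Z_k(d)\le e^{C(|d|+\sqrt n)/n}$. By the local limit theorem, uniformly,
\[
-o(1)\le D_k(d)/s\le\sqrt{k/n}\;e^{-d^2/(2k)}+o(1)\le1-c_0 .
\]
So $c_0n\le T_k(d)\le Cn$ in this range.

Finally, for $d\ge0$ we have $R_k(d)=\sum_{0\le i<\min(k,d)}T_{k-i}(d-i)+n(d-k)_+$. Since $n\le r+2+d$ when $d>k$, the claims on $R$ follow.
\end{proof}

\subsection{A criterion for alignment}

Consider a state with $\alpha=\beta$, or with $t_1\le\alpha<\beta\le1$. We \emph{explore} it by lowering $\beta$ continuously to $\alpha$, and then lowering both to zero together. When a coordinate leaves $[-\beta,\alpha]$, its index and value are revealed. The conditional law is always a state, and a reveal of sign $\sigma$ changes $(k,d)$ to $(k-1,d-\sigma)$.

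Let $J_i$ be the jump of the conditional mean of $\Sigma$ at the $i$th reveal, multiplied by the revealed sign. Let $\bar w_i$ be the current value of $\bar w(\alpha)$, which is nondecreasing in $i$.

\begin{lemma}\label{lem:explore}
Suppose that initially $k\ge n-2$. Suppose also that along every path, possibly after discarding a first jump equal to zero and renumbering,
\begin{equation}\label{eq:crit}
c_0\,s\bar w_i\,\frac{i-1}n\le J_i\le Cs\bar w_i\qquad\text{for all }i .
\end{equation}
Then the state is aligned, provided $n$ is large in terms of $c_0$ and $C$.
\end{lemma}

\begin{proof}
Fix a monotone $h$. Define the signed jumps $H_i$ and $A_i$ in the same way for $h$ and for $X$. Let $C_i$ be the conditional covariance of $X$ and $h$ just after the $i$th reveal. In any state, given $X$, the set of positive hidden coordinates is uniform and the moduli are independent and uniform. So $\E[h|X]$ is nondecreasing, and $C_i\ge0$. We claim that
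\begin{equation}\label{eq:jumps}
0\le A_i\le2,\qquad H_i\ge-\theta_iC_i,\qquad \theta_i=\frac C{n\sqrt{k-i+1}} .
\end{equation}

In the state just before the reveal, let $\pi_\pm$ be the probabilities of the two signs of the coordinate concerned. Let $P_\pm$ be the corresponding laws of the other hidden coordinates, and let $X'$ be the sum of their signs. The ratio $dP_-/dP_+$ is a nondecreasing function of $X'$ with at most one step, of size at most $a^{-2}-1=O(1/n)$. Its reciprocal obeys the same bound on the step.

For a reveal of sign $\pm$, we have $A_i=\pi_\mp(2+\E_+X'-\E_-X')\le2$. The bracket has the sign of the covariance of one hidden sign with $X$. By exchangeability this is a positive multiple of $\Var X$, so $A_i\ge0$.

Let $h^*$ be $h$ with the revealed coordinate fixed at its value. That value is an endpoint of the current interval, so monotonicity gives $H_i\ge\pi_\mp(\E_+h^*-\E_-h^*)$. Let $p_*$ be the largest atom of $X'$ under $P_\pm$. Then $p_*\le C/\sqrt{k-i+1}$, because $a^{-n}$ and $(\beta/\alpha)^n$ are bounded. For every $z$ and every nondecreasing $\chi$,
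\begin{equation}\label{eq:atom}
\Cov\big(\mathbf 1\{X'>z\},\chi(X')\big)\le p_*\Cov\big(X',\chi(X')\big).
\end{equation}
It suffices to check this for an indicator $\chi$, of mean $q$ say. The left side is then at most $q(1-q)$. The covariance on the right is $q(1-q)$ times the gap between the two conditional means of $X'$. That gap is at least $1/p_*$, as one sees by spreading each atom uniformly over an interval of length two. Taking $\chi=\E_\pm[h^*|X']$ in \eqref{eq:atom} gives $\E_-h^*-\E_+h^*\le(a^{-2}-1)p_*C_i$, which proves \eqref{eq:jumps}.

Let $G_i=\sum_{j<i}\theta_jJ_j\ge0$. Since $\sum_{j<i}\theta_j\le C(i-1)n^{-3/2}$, condition \eqref{eq:crit} implies $J_i\ge2G_i$ for large $n$. A discarded zero jump does not affect this. Hence $0\le J_i-A_iG_i\le J_i$.

The jump formula applies, because $\Sigma\in L^p$ for some $p>1$ and the conditional means are absolutely continuous between reveals. It also shows that $C_i$ is the conditional mean of $\sum_{j>i}A_jH_j$, so $\E\sum_iG_iA_iH_i=\E\sum_i\theta_iJ_iC_i$. Therefore
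\[
\Cov(\Sigma,h)=\E\sum_iJ_iH_i=\E\sum_i\big[(J_i-A_iG_i)H_i+\theta_iJ_iC_i\big]\ge0,
\]
where each summand is nonnegative by \eqref{eq:jumps}.
\end{proof}

\subsection{The jumps of the score}

\emph{Symmetric states.} In the state $(k,d,t,t)$, the hidden scores have total mean $\bar w(t)m_k(d)$. We have $w=s\bar w$ above $t_1$ and $w=\frac54s\bar w$ below it. A reveal of sign $\sigma$ therefore has
\begin{equation}\label{eq:sym}
J=\frac sn\,\bar w(t)\,T_k(\sigma d)\quad(t>t_1),\qquad
J=s\bar w(t)\Big(\frac14+\frac{T_k(\sigma d)}n\Big)\ge\frac{s\bar w(t)}5\quad(t<t_1).
\end{equation}

\emph{Asymmetric states.} Let $t_1\le\alpha<\beta\le1$ and $y=n(\beta-\alpha)/(2\alpha)\in[0,2]$. Define $e_1$ and $e_2$ by
\[
\frac{I(\beta)-I(\alpha)}{\beta-\alpha}=s\bar w(\alpha)\Big(1-\frac{e_1(y)}n\Big),\qquad w(\beta)=s\bar w(\alpha)\Big(1-\frac{e_2(y)}n\Big).
\]
Thus $e_2(y)=n(1-(1+2y/n)^{s-1})$, and $e_1(y)$ is the average of $e_2$ over $[0,y]$. In $C^2[0,2]$, we have $e_1\to y$ and $e_2\to2y$.

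Let $N$ count the hidden coordinates in $[-\beta,-\alpha]$. Its law $P$ satisfies
\[
P(N=j)\propto\binom kj\Big(\frac yn\Big)^j\,\frac{Z_{k-j}(d+j)}{Z_k(d)}\le\frac{(Ck/n)^j}{j!}.
\]
Conditioning on $N$, the hidden scores have total mean $\bar w(\alpha)\big(sd-\frac snU_{k,d}(y)\big)$, where
\[
U_{k,d}(y)=\E\big[R_{k-N}(d+N)-Ne_1(y)\big].
\]
The expectations here are ratios of polynomials in $y$. For fixed $r$ and $d$, their coefficients converge and are dominated by $C^{j+1}/j!$, by Lemma~\ref{lem:T} and \eqref{eq:step}. So $U_{k,d}$ converges in $C^2[0,2]$ to the same expression with $N$ Poisson of mean $y$ and with $R$ and $e_1$ replaced by their limits.

A reveal at $-\beta$ has $J=\frac sn\bar w(\alpha)\hat J$, where $\hat J=U_{k-1,d+1}-U_{k,d}-e_2$. Note that $R_{k-1}(d+1)-R_k(d)=T_k(-d)$. For fixed $r$ and $d$, uniformly in $y$,
\begin{equation}\label{eq:small}
\hat J\to\tfrac12\E\big[r+N+(d+N+1)^2\big]-2y=\tfrac12\big[r+(d+1)^2+2dy+y^2\big].
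\end{equation}
For general $r\ge0$, let $P'$ be the law of $N$ for $(k-1,d+1)$. Then $\E N^2=O(k/n)$, and \eqref{eq:step} gives $dP'/dP=1+O(N/k+1/n)$. Also $R_{k-N}(d+N)-R_k(d)=O(nN)$, by Lemma~\ref{lem:T}. Replacing $P$ by $P'$ thus changes the mean of $R_{k-N}(d+N)$ by $O(1)$, and so
\begin{equation}\label{eq:large}
\hat J=\E'\,T_{k-N}(-d-N)+O(1)\in[c_0r-C,\;Cn].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cells} for large $n$}

\emph{Part (i).} Let $\zeta=2\tau^2(nb_{n-1}(0)-1)\sim\sqrt{8/\pi}\,n^{-3/2}$. We have $D_{n-1}(0)=s$ and $1/Z_{n-1}(0)=n\tau$, so \eqref{eq:exact} gives $s=\frac{n-1}2\zeta+\tau^2$. The identity
\[
2Z_{n-1}(2)=(a^{-1}+a)Z_{n-1}(0)-(a^{-1}-a)b_{n-1}(0)
\]
gives $\gamma=\zeta/(1-\tau^2)$. Hence $-\ln t_1=(2-\zeta)/(n-1)+O(n^{-3})$, and
\[
-\ln I(t_1)=\zeta-\frac{\zeta^2}2+\frac{2\tau^2}{n-1}+O(n^{-7/2}),\qquad -\ln(1-\gamma)\ge\zeta+\frac{\zeta^2}2 .
\]
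The second quantity exceeds the first by at least $(8/\pi-2-o(1))n^{-3}>0$.

\emph{Part (ii).} We verify \eqref{eq:crit}. Its upper bound follows from \eqref{eq:sym}--\eqref{eq:large} and Lemma~\ref{lem:T}. For the lower bound there are three kinds of reveal.
\begin{itemize}
\item A reveal in an asymmetric state has $d=i$, with $r=i-1$ for type 2 and $r=i-3$ for type 3. Using \eqref{eq:small} for bounded $i$ and \eqref{eq:large} for the rest, we get $\hat J\ge c_0i$.
\item A reveal in a symmetric state with $t<t_1$ satisfies the bound by \eqref{eq:sym}.
\item A reveal in a symmetric state with $t>t_1$ occurs only for types 1 and 2. For type 2, $r=i-1$ and $T_k\ge c_0r$. For type 1, the first reveal must also have been above $t_1$, so its jump was zero because $T_{n-1}(0)=0$. After discarding it, we again have $r=i-1$.
\end{itemize}
The same argument shows that every state $(n-2,d,t,t)$ is aligned.

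\emph{Part (iii).} On a cell of type 2, with $k=n-2$,
\[
w(\alpha)-V=\frac sn\,\bar w(\alpha)F_n(y),\qquad F_n=U_{k,1}-e_2 .
\]
In $C^2[0,2]$, with $N$ Poisson of mean $y$,
\[
F_n(y)\to\E\Big[\frac{N(N+1)}2+\frac{N(N+1)(N+2)}6\Big]-y^2-2y=\frac{y^2}2+\frac{y^3}6 .
\]
We have $F_n(0)=0$ and, by \eqref{eq:step}, $F_n'(0)=\frac{k-s}nR_{k-1}(2)-2(1-s)$. Conditioning on one sign gives $s=m_k(1)=\frac sk+\frac{k-s}{2k}m_{k-1}(2)$, and substituting this shows that $F_n'(0)=0$ exactly. Thus $F_n(y)=y^2(\frac12+\frac y6+o(1))$ uniformly.

Put $\rho=n(1-\alpha)/2\le1$. Since $y\le\rho/\alpha$,
\[
0\le w(\alpha)-V\le\big(\tfrac23+o(1)\big)\frac sn\rho^2 .
\]
The exponent in \eqref{eq:M}, divided by $n$, is bounded and tends to $\frac12$ in probability. Hence $M(\alpha)-\alpha=\frac2n(\rho-1+e^{-\rho})(1+o(1))$, uniformly in $\rho\in(0,1]$. Since $\rho-1+e^{-\rho}\ge\rho^2/e$, and $-w'\ge s(1-s)$ on $(t_1,1)$,
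\[
w(\alpha)-w(M(\alpha))\ge\big(\tfrac2e-o(1)\big)\frac sn\rho^2 .
\]
Part (iii) follows because $2/e>2/3$.

\emph{Part (iv).} The normalized $\nu_3$ is the state $(n,3,1,1)$. Condition on its first two reveals. The resulting state is $(n-2,d,t,t)$ with $d\in\{1,3,5\}$, and it is aligned. Its hidden scores have total mean $(d+o(1))s\bar w(t)$, and the two revealed scores have moduli in $[s,\frac54s\bar w(t)]$. For zero, one or two negative reveals, the conditional mean of $\Sigma$ is therefore at least $(3-o(1))s$, $(\frac{11}4-o(1))s$ or $(\frac52-o(1))s$, respectively. Each exceeds $c^*=2s$, which proves (iv).\hfill$\square$

\end{document}
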